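# A functional central limit theorem for sparse regularization paths in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lasso path $\mathbf t\mapsto\widehat\beta_n(\mathbf t)$ with $n$ observations, $p$ regressors and at most $s$ non-zero coefficients, where $p$ may far exceed $n$. The design is deterministic, has bounded entries, and has sparse eigenvalues bounded away from $0$ and $\infty$ up to order $s\log^5(np)$. The errors are independent, centered and sub-exponential, with variances bounded below; they may be discrete. We couple $\sqrt n(\widehat\beta_n-\beta)$ with the path produced by Gaussian errors so that their Euclidean distance is $O_P(s\log^9(np)/\sqrt n)$, uniformly over the weights between $\sigma\sqrt{2\log(p/s)}$ and $n$. This rate is optimal up to logarithms. No irrepresentability or minimal signal condition is needed, and the result applies when the score vector itself admits no accurate Gaussian coupling. If $s$ is smaller than $n^{1/4}$ by a power of the logarithm, the law of the model selected at a given weight is also approximated in total variation. Under a third moment condition on the design, the path approximation extends to smooth convex contrasts, for weights up to $\log^4(np)$.

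## 1. Introduction

Consider the linear model
$$y_k=\mathbf x_k^T\beta+\varepsilon_k,\qquad k=1,\dots,n,$$
with deterministic $\mathbf x_k\in\mathbb R^p$. The lasso path assigns to each weight $\mathbf t\ge0$ a minimizer $\widehat\beta_n(\mathbf t)$ of
$$\Lambda_n(\phi,\mathbf t)=\frac1{2n}\sum_{k=1}^n(y_k-\mathbf x_k^T\phi)^2+\frac{\mathbf t}{\sqrt n}\|\phi\|_1 .$$
For fixed $p$, Knight and Fu (2000) found the limit law of $\sqrt n(\widehat\beta_n(\mathbf t)-\beta)$. Germain and Roueff (2008) proved that the whole path converges, to the minimizer of a penalized quadratic form driven by a Gaussian vector. They obtained the same form of limit for many other contrasts. Here we ask whether this description survives when $p\gg n$, where the lasso is mostly used.

The distributional results available in that setting address other questions.

- Oracle limit theorems, such as those of Chatterjee and Lahiri (2013) for the adaptive lasso, apply when the support is recovered.
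- Zhang and Zhang (2014) and van de Geer et al. (2014) treat low-dimensional functionals of a corrected estimator.
- Miolane and Montanari (2021) and Han and Shen (2023) describe averages over coordinates, for random designs with $p$ proportional to $n$.
- Chernozhukov, Chetverikov and Kato (2017) approximate the probability that the score lies in a single polytope. The law of the path involves exponentially many polytopes at once.

Closer to our aim are the Gaussian approximation of a single M-estimator by Imaizumi and Otsu (2020), and the Wasserstein central limit theorems of Zhai (2018) and Bonis (2020). The latter type of result couples the full score, and hence the path, but needs roughly $p^2=o(n)$. We show that $p$ can be replaced by the sparsity, up to logarithms.

Fix $K\ge1$. A vector is $d$-sparse if it has at most $d$ non-zero entries, and $\|\cdot\|$ is the Euclidean or operator norm. Put $\sigma_k^2=\operatorname{Var}(\varepsilon_k)$ and
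$$C_n=\frac1n\sum_k\mathbf x_k\mathbf x_k^T,\qquad \Sigma_n=\frac1n\sum_k\sigma_k^2\mathbf x_k\mathbf x_k^T,\qquad L=2+\log(np).$$

**Assumption 1.** The $\varepsilon_k$ are independent and centered, with $\sigma_k^2\ge1/K$ and $E\exp(|\varepsilon_k|/K)\le2$.

**Assumption 2** (design of order $m$).

(i) $\max_k\|\mathbf x_k\|_\infty\le B$, where $B\ge1$.

(ii) $K^{-1}\|v\|^2\le v^TC_nv\le K\|v\|^2$ for every $3m$-sparse $v$.

Let $\beta$ be $s$-sparse, with $1\le s\le p$. Let $\sigma^2$ be the largest diagonal entry of $\Sigma_n$, and set
$$\mathbf t_0=\sigma\sqrt{2\log(p/s)}.$$
For $W\sim\mathcal N(0,\Sigma_n)$, let $\widehat u_n(\mathbf t)$ minimize
$$\mathbb L_n(u,\mathbf t)=-W^Tu+\tfrac12u^TC_nu+\mathbf t\left(\|\sqrt n\beta+u\|_1-\|\sqrt n\beta\|_1\right).\tag{1}$$
This is the centered and normalized lasso path under Gaussian errors. Minimizers may be chosen arbitrarily. We write $E^*$ and $P^*$ for outer expectation and probability.

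**Theorem 1.** *There are constants $C_0,C$, depending only on $K$, with the following property. Let $\beta$ be $s$-sparse and let Assumptions 1 and 2 hold with $m=\lceil C_0sL^5\rceil$. Then the errors and $W$ can be defined on one probability space so that*
$$E^*\Big[1\wedge\sup_{\mathbf t_0\le\mathbf t\le n}\big\|\sqrt n(\widehat\beta_n(\mathbf t)-\beta)-\widehat u_n(\mathbf t)\big\|\Big]\le C\,\frac{BsL^9}{\sqrt n}.\tag{2}$$

The selected model is a discontinuous function of the path, but it can be approximated too.

**Theorem 2.** *Under the assumptions of Theorem 1, for each $\mathbf t\in[\mathbf t_0,n]$ there is a coupling such that*
$$P^*\Big(\operatorname{sgn}\widehat\beta_n(\mathbf t)\ne\operatorname{sgn}\big(\sqrt n\beta+\widehat u_n(\mathbf t)\big)\Big)\le C\,\frac{B^{1/2}sL^7}{n^{1/4}}.$$

**Remark 1.** The factor $s/\sqrt n$ in (2) cannot be improved (Proposition 2). Thus $s\approx\sqrt n$ is the threshold for the Gaussian approximation, up to logarithms. The number $s$ is only an upper bound on the sparsity of $\beta$, and increasing it extends the range of weights.

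**Remark 2.** Theorem 1 does not come from a coupling of the score. Take $p=n$, a Hadamard design and errors uniform on $\{\pm1\}$. Under every coupling with a standard Gaussian vector $g$,
$$\Big\|n^{-1/2}\sum_k(\varepsilon_k-g_k)\mathbf x_k\Big\|_\infty^2\ge \frac1n\sum_k(|g_k|-1)^2,$$
and the right-hand side has a positive limit.

Nor can one restrict attention to a small deterministic set of regressors. If $\beta=0$ and $p/s\to\infty$, the Gaussian path at $\mathbf t_0$ contains on average about $s/\sqrt{\pi\log(p/s)}$ regressors, placed uniformly among all $p$.

The proof compares the laws of the paths directly. It writes the difference between two error laws as a small drift, as in the Stein kernel method of Ledoux, Nourdin and Peccati (2015); see also Fang and Koike (2021). Replacing errors at random is an idea from Deng and Zhang (2020). The main new step is Proposition 1, which bounds the drift when the relevant subspace is chosen by the data. Its boundary estimate is in the spirit of Nazarov (2003).

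Section 2 gives an invariance theorem for general families of lasso problems. Section 3 bounds the number of regressors visited by the path and treats other contrasts. Section 4 contains examples and the lower bound, and Section 5 concludes. The remaining proofs are in the appendix.

## 2. A pathwise invariance theorem

Let $X$ be the $n\times p$ matrix with rows $n^{-1/2}\mathbf x_k^T$ and columns $X_j$. For $A\subset\{1,\dots,p\}$, let $P_A$ be the orthogonal projection onto $E_A=\operatorname{span}(X_j:j\in A)$. The symbol $\lesssim$ hides a constant depending only on $K$.

Let $\Theta$ be a compact subset of $[0,\infty)\times\mathbb R^n$. For $\theta=(\mathbf t,\mu)\in\Theta$ and a noise vector $z$, consider the problem
$$\min_b\ \tfrac12\|\mu+z-Xb\|^2+\mathbf t\|b\|_1.\tag{3}$$
The path of Section 1 corresponds to $b=\sqrt n\phi$ and $\mu=\sqrt nX\beta$.

Let $\pi^A_\theta(z)$ be the fit $Xb$ when $b$ is constrained to have support in $A$. Let $r^A_\theta(z)=\mu+z-\pi_\theta^A(z)$ be the residual. We omit the superscript when there is no constraint. By the optimality conditions, $r_\theta^A(z)$ is the projection of $\mu+z$ onto the convex set $\{r:|X_j^Tr|\le\mathbf t,\ j\in A\}$. Hence
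$$\langle z'-z,\ r^A_\theta(z')-r^A_\theta(z)\rangle\ge\|r^A_\theta(z')-r^A_\theta(z)\|^2,\tag{4}$$
and both the fit and the residual are 1-Lipschitz in $z$. Moreover, $\pi^A_\theta(z)$ depends on $z$ only through $P_Az$. We view $\pi(z)$ as an element of $C(\Theta,\mathbb R^n)$, with the sup norm.

Call $A$ *sufficient* at $z$ if, for every $\theta\in\Theta$, some solution of (3) has support in $A$. Equivalently,
$$|X_j^Tr_\theta^A(z)|\le\mathbf t\quad\text{for all }j\notin A\text{ and }\theta\in\Theta.\tag{5}$$
Order the subsets by cardinality, breaking ties in a fixed way, and let $A(z)$ be the first sufficient set. The solutions of (3) are the minimizers of $\mathbf t\|b\|_1$ subject to $Xb=\pi_\theta(z)$. Therefore $A(z)$ is a function of $\pi(z)$.

Let $\mathcal Z(K')$ be the class of random vectors with independent centered coordinates $Z_k$, of variance $\sigma_k^2$, satisfying $E\exp(|Z_k|/K')\le2$. Let $g$ have independent $\mathcal N(0,\sigma_k^2)$ coordinates.

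**Theorem 3.** *There is $K'\ge K$, depending only on $K$, with the following property. Let Assumptions 1 and 2 hold for an integer $m\ge1$, and suppose that*
$$P(|A(Z)|>m)\le(np)^{-4}\quad\text{for all }Z\in\mathcal Z(K').\tag{6}$$
*Then $\varepsilon$ and $g$ can be coupled so that*
$$E\Big[1\wedge\sup_{\theta\in\Theta}\|\pi_\theta(\varepsilon)-\pi_\theta(g)\|\Big]\lesssim\frac{BmL^{7/2}}{\sqrt n}.$$

The size of $\Theta$ and the number of kinks of the path do not appear in this bound. The theorem rests on the following estimate.

**Proposition 1.** *Let Assumption 2(ii) hold. Let $F$ be a 1-Lipschitz function on $C(\Theta,\mathbb R^n)$ and put $f=F\circ\pi$. Let $D$ be a symmetric $n\times n$ matrix and set*
$$\eta=\max_{|S|\le2m+1}\|P_SDP_S\|.$$
*If $Z=\xi+\sqrt q\,G$, with $\xi$ deterministic, $q>0$ and $G$ standard Gaussian, then*
$$|E\langle DG,\nabla f(Z)\rangle|\lesssim\eta\sqrt{mL}+p\|D\|\,E\big[\|G\|\mathbf 1_{\{|A(Z)|>m\}}\big].\tag{7}$$

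*Proof.* On the cell $\mathcal C_A=\{z:A(z)=A\}$, the Lipschitz functions $f$ and $F\circ\pi^A$ agree. Their gradients therefore agree almost everywhere there. So $\nabla f(z)=v_A(P_Az)$ on $\mathcal C_A$, where $v_A$ is a Borel map into the unit ball of $E_A$. The contribution of the cells with $|A|>m$ is bounded by the last term of (7).

**Step 1: splitting the direction.** Let $|A|\le m$ and $v=v_A(P_Az)$. Among the sets $S\supset A$ with $|S|\le2m+1$, take the first maximizer of
$$\|P_SDv\|^2-\frac{\eta^2}m|S\setminus A|.$$
Since $\|P_SDv\|\le\eta$, comparison with $S=A$ gives $|S|\le2m$. Every $S\cup\{j\}$ is thus a competitor. For $j\notin S$, adding $j$ increases $\|P_SDv\|^2$ by $(X_j^Tw)^2/\|(I-P_S)X_j\|^2$, where $w=(I-P_S)Dv$. Consequently
$$w\perp E_A,\qquad\|X^Tw\|_\infty\le\gamma:=\eta\sqrt{K/m},\qquad\|w\|\le\|D\|.\tag{8}$$
The other component satisfies
$$|\langle P_SDv,G\rangle|\le\eta\|P_SG\|\le\eta\sqrt{2mK}\,\|X^TG\|_\infty,$$
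and $E\|X^TG\|_\infty\lesssim\sqrt L$. Set $w=0$ on the cells with $|A|>m$. It remains to bound $E\langle w(Z),G\rangle$.

**Step 2: shearing each cell.** On $\mathcal C_A$ we have $w(z)=w_A(P_Az)\perp E_A$. For $h>0$, the map $z\mapsto z+hw_A(P_Az)$ is a bijection preserving Lebesgue measure. Let $\mathcal E_h$ be the event that $Z+hw(Z)$ is not in the cell of $Z$. Changing variables in each cell and summing gives
$$E\Big[\mathbf 1_{\mathcal E_h^c}\exp\Big(-\frac h{\sqrt q}\langle w,G\rangle-\frac{h^2}{2q}\|w\|^2\Big)\Big]\le1.$$
Step 3 shows that $P(\mathcal E_h)=O(h)$. Using $e^x\ge1+x$ and letting $h\downarrow0$, we obtain
$$-E\langle w,G\rangle\le\sqrt q\,\limsup_{h\downarrow0}\frac{P(\mathcal E_h)}h.\tag{9}$$

**Step 3: counting the exits.** Write $r_\theta^{-j}$ for the residual when only column $j$ is excluded. For $\varsigma=\pm1$, put
$$U_j^\varsigma=\{z:\ \varsigma X_j^Tr_\theta^{-j}(z)>\mathbf t\text{ for some }\theta\in\Theta\}.$$
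By (4), this set is stable under adding positive multiples of $\varsigma X_j$. Also, $z\in U_j^\varsigma$ implies $j\in A(z)$.

Suppose that $z\in\mathcal C_A$, with $|A|\le m$, and that $z+hw\notin\mathcal C_A$. If $A$ were sufficient at $z+hw$, the two points would have the same path and hence the same cell. So (5) fails at $z+hw$. Since $r_\theta^A(z+hw)=r_\theta^A(z)+hw$, by (8) there are $j\notin A$, $\varsigma$ and $\theta$ with
$$\varsigma X_j^Tr_\theta^A(z)>\mathbf t-h\gamma.$$
Let $h'=Kh\gamma$ and $z'=z+h'\varsigma X_j$. The component of $r_\theta^A(z')-r_\theta^A(z)$ orthogonal to $E_A$ is $h'\varsigma(I-P_A)X_j$, whose squared norm is at least $h'^2/K$. Inequality (4) then gives $\varsigma X_j^Tr_\theta^A(z')>\mathbf t$. There are two cases.

(a) The residual $r^A_\theta(z')$ satisfies the constraint $|X_l^Tr|\le\mathbf t$ for every $l\ne j$. Then it equals $r_\theta^{-j}(z')$. Thus $z'\in U_j^\varsigma$, whereas $z\notin U_j^\varsigma$.

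(b) It violates the constraint of some $l\notin A\cup\{j\}$, with sign $\varsigma'$. Then the two margins
$$\max_\theta\big(\varsigma X_j^Tr_\theta^A(z)-\mathbf t\big),\qquad\max_\theta\big(\varsigma'X_l^Tr_\theta^A(z)-\mathbf t\big)$$
both lie in $[-Kh',0]$. Given $P_AZ$, these margins at $Z$ form a Gaussian pair with a fixed covariance matrix. This matrix is non-singular, because any $m+2$ columns are linearly independent. There are finitely many $(A,j,l,\varsigma,\varsigma')$, so case (b) has probability $O(h^2)$.

Differentiating the Gaussian density, we conclude that
$$
\begin{aligned}
P(\mathcal E_h)&\le\sum_{j,\varsigma}\big[P(Z+h'\varsigma X_j\in U_j^\varsigma)-P(Z\in U_j^\varsigma)\big]+O(h^2)\\
&=\frac{h'}{\sqrt q}\sum_{j,\varsigma}E\big[\varsigma X_j^TG\,\mathbf 1_{\{Z\in U_j^\varsigma\}}\big]+o(h)\\
&\le\frac{h'}{\sqrt q}\,E\big[\|X^TG\|_\infty|A(Z)|\big]+o(h).
\end{aligned}
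$$
The same argument applies to $-w$. With (9), this yields
$$|E\langle w,G\rangle|\le K\gamma\,E\big[\|X^TG\|_\infty|A(Z)|\big].$$
Splitting according to whether $|A(Z)|\le m$ proves (7). ∎

## 3. Penalized M-estimation

### 3.1. Sparsity along the path

We now check (6) for the lasso path. Bounds on the size of the model at one weight go back to Zhang and Huang (2008), and weights near $\mathbf t_0$ were studied by Sun and Zhang (2013). We need a bound on the union of the models along the path.

Put $b^0=\sqrt n\beta$, $\delta=L^{-1/2}$ and $\tau=\mathbf t_0-2\delta$. Let $b_{\mathbf t}(z)$ and $r_{\mathbf t}(z)$ be a solution and the residual of (3) with $\mu=Xb^0$. Define
$$\|v\|_*=\max_{|S|\le3m}\|v_S\|,\qquad\Psi(z)=\big\|(|X^Tz|-\tau)_+\big\|_*,$$
where the inner operations act coordinatewise. The nearly active set is
$$N_{\mathbf t}(z)=\{j:|X_j^Tr_{\mathbf t}(z)|\ge\mathbf t-\delta\}.$$

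**Lemma 1.** *Let Assumptions 1 and 2 hold and let $\beta$ be $s$-sparse. There are positive constants $c,C_0,C_1$, depending only on $K$, such that the following holds when $m\ge C_0sL^5$ and $B^2mL^4\le cn$.*

*(a) For every $Z\in\mathcal Z(K')$, we have $P(\Psi(Z)>C_1\sqrt{sL^3})\le(np)^{-4}$.*

*(b) Suppose that $\Psi(z)\le C_1\sqrt{sL^3}+1$. Then, for all $\mathbf t\ge\mathbf t_0$, the solution $b_{\mathbf t}(z)$ is unique and*
$$|N_{\mathbf t}(z)|\le m,\qquad\|b_{\mathbf t}(z)-b^0\|\lesssim\sqrt s\,(L^{3/2}+\mathbf t).$$
*Moreover, $\bigcup_{\mathbf t_0\le\mathbf t\le n}N_{\mathbf t}(z)$ has at most $m$ elements.*

### 3.2. Functional central limit theorem for smooth contrasts

Let $\rho_1,\dots,\rho_n$ be independent random convex functions of class $C^2$ on $\mathbb R$. In this subsection, $\widehat\beta_n(\mathbf t)$ minimizes
$$\frac1n\sum_{k=1}^n\rho_k(\mathbf x_k^T\phi)+\frac{\mathbf t}{\sqrt n}\|\phi\|_1.\tag{10}$$
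Set
$$\varepsilon_k=-\rho_k'(\mathbf x_k^T\beta),\qquad H_k=\rho_k''(\mathbf x_k^T\beta),\qquad h_k=EH_k.$$
Define $\Sigma_n$ and $\mathbf t_0$ from these $\varepsilon_k$. Define $\widehat u_n$ by (1), with $C_n$ replaced by $\Gamma_n=n^{-1}\sum_kh_k\mathbf x_k\mathbf x_k^T$.

**Assumption 3.**

(i) Each $\rho_k''$ is $K$-Lipschitz, $H_k\le K$ and $h_k\ge1/K$.

(ii) $n^{-1}\sum_k|\mathbf x_k^Tv|^3\le B\|v\|^3$ for every $3m$-sparse $v$.

**Theorem 4.** *There are constants $C_0,C$, depending only on $K$, with the following property. Let $\beta$ be $s$-sparse and let Assumptions 1–3 hold with $m=\lceil C_0sL^5\rceil$. Then there is a coupling such that*
$$E^*\Big[1\wedge\sup_{\mathbf t_0\le\mathbf t\le L^4}\big\|\sqrt n(\widehat\beta_n(\mathbf t)-\beta)-\widehat u_n(\mathbf t)\big\|\Big]\le C\,\frac{BsL^9}{\sqrt n}.$$

When this bound tends to zero, the contrast influences the path asymptotically only through $\Sigma_n$ and $\Gamma_n$. This is the high-dimensional form of the principle found by Germain and Roueff for fixed $p$.

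## 4. Examples

### 4.1. $\ell^1$-penalized logistic regression

Let $\rho_k(a)=\log(1+e^a)-y_ka$, where the $y_k$ are independent and follow the logistic model with parameter $\beta$. If $\max_k|\mathbf x_k^T\beta|$ is bounded, Assumptions 1 and 3(i) hold, and $\Gamma_n=\Sigma_n$ is the Fisher information. Theorem 4 then applies to every design satisfying Assumptions 2 and 3(ii). Each score takes only two values, so it is essential here that Theorem 3 allows discrete errors.

### 4.2. $\ell^1$-penalized robust regression

In the linear model, take $\rho_k(a)=\log\cosh(y_k-a)$. Let the errors be i.i.d. with a fixed symmetric, non-degenerate law. The scores are bounded and centered, so Assumptions 1 and 3(i) hold without any moment condition on the errors. Both $\Sigma_n$ and $\Gamma_n$ are multiples of $C_n$. Under the design conditions of Theorem 4, the approximating path is therefore an ordinary Gaussian lasso path, after a rescaling of the weight and of the noise level.

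### 4.3. Hadamard designs and optimality of the rate

**Proposition 2.** *Let $s\le p\le n$, with $s$ and $n$ powers of two. There are a design and errors satisfying Assumptions 1 and 2, with $B=1$, $K=2$ and every $m$, that have the following property. For each $\mathbf t\ge0$ there is an $s$-sparse $\beta$ such that, under every coupling, the lasso satisfies*
$$E\big[1\wedge\|\sqrt n(\widehat\beta_n(\mathbf t)-\beta)-\widehat u_n(\mathbf t)\|\big]\ge c\,(1\wedge s/\sqrt n),$$
*where $c>0$ is an absolute constant.*

*Proof.* We use the lattice obstruction of Zhai (2018). Take the first $p$ columns of the Sylvester Hadamard matrix of order $n$, and errors uniform on $\{\pm1\}$. The lasso is soft thresholding of $b^0+X^T\varepsilon$.

The first $s$ columns consist of stacked copies of the Hadamard matrix of order $s$. Hence the first $s$ coordinates of $X^T\varepsilon$ lie in $aO\mathbb Z^s$, where $a=\sqrt{s/n}$ and $O$ is orthogonal. Choose $\beta_1,\dots,\beta_s$ large and positive. On these coordinates, thresholding just subtracts $\mathbf t$. This holds surely for $\varepsilon$, and with probability arbitrarily close to one for Gaussian errors.

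Since $a\le1$, a standard normal variable is at distance at least $a/4$ from $a\mathbb Z$ with probability at least an absolute constant $c_0>0$. So, with probability at least $c_0/2$, at least $c_0s/2$ coordinates of $O^T(W_1,\dots,W_s)^T$ have this property. The distance to the lattice is then at least $(a/4)\sqrt{c_0s/2}$. ∎

## 5. Conclusion

Under sparse eigenvalue conditions, the Gaussian description of the regularization path holds for $p\gg n$ as long as $s$ stays below $\sqrt n$ by a logarithmic factor. It can fail when $s$ is of order $\sqrt n$. The range of weights includes the part of the path where regressors are selected by the noise.

We have not optimized the logarithms, and we do not know whether the exponent $1/4$ in Theorem 2 is sharp. Non-smooth contrasts, such as least absolute deviations, are not covered. As in fixed dimension, the approximating law depends on $\beta$, so it does not by itself provide confidence intervals.

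## Appendix: detailed proofs

For a symmetric matrix $M$, let $\|M\|_{(d)}$ be the supremum of $|v^TMv|$ over $d$-sparse unit vectors. We use two published inequalities.

**(RV)** (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Lemma 12.36.) Let $a_1,\dots,a_n\in\mathbb R^p$ satisfy $\|a_k\|_\infty\le R$, let $d\le n$, and let the $\varsigma_k$ be independent uniform signs. Then, for an absolute constant $C$,
$$E\Big\|\sum_k\varsigma_ka_ka_k^T\Big\|_{(d)}\le CR\sqrt d\,L^2\Big\|\sum_ka_ka_k^T\Big\|_{(d)}^{1/2}.$$

**(T)** (Talagrand, 1996.) A convex 1-Lipschitz function of independent variables with values in $[-R,R]$ exceeds its median by more than $Rx$ with probability at most $4e^{-x^2/16}$.

**Lemma 2.** *Let Assumption 2 hold and let $B^2mL^4/n\le q\le1$. If $V_1,\dots,V_n$ are independent, with $|V_k|\lesssim1/q$ and $E|V_k|\lesssim1$, then*
$$E\|X^T\operatorname{diag}(V-EV)X\|_{(6m)}\lesssim\zeta:=BL^2\sqrt{m/(qn)}.$$

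*Proof.* We have $\zeta\le1$, $6m\le n$ and $\|C_n\|_{(6m)}\le2K$. Put $N=E\|X^T\operatorname{diag}(|V|)X\|_{(6m)}$. Symmetrize, and apply (RV) conditionally to $a_k=\sqrt{|V_k|/n}\,\mathbf x_k$. This bounds the left-hand side by a constant times $\zeta\sqrt N$. The same argument applied to $|V|$ gives $N\lesssim1+\zeta\sqrt N$, so $N\lesssim1$. ∎

**Proof of Theorem 3.** Rescale $z$, $\mu$ and $\mathbf t$, and enlarge $K$. We may then assume that $\sigma_k^2\ge1$ and that both $\varepsilon$ and $g$ belong to $\mathcal Z(K)$. Put $q_0=B^2mL^4/n$. We may also assume $q_0\le1/2$, since otherwise the bound is trivial.

Let $F$ be 1-Lipschitz for the sup distance truncated at 1, and put $f=F\circ\pi$. Then $f$ is bounded and 1-Lipschitz. By Kantorovich–Rubinstein duality, it suffices to bound $|Ef(\varepsilon)-Ef(g)|$ uniformly in $F$. The resulting coupling of the paths extends to the errors through their conditional laws given the paths.

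**Step 1: an interpolation with constant variance.** Let $\nu_k$ be the law of $\varepsilon_k$, and put $\alpha=1/(8K^2)$. Let $\lambda_k$ be the mixture of two centered Laplace densities:

- one of scale $K$, with weight $\alpha$;
- one of scale $\{(\sigma_k^2-3/4)/(2-2\alpha)\}^{1/2}$, with weight $1-\alpha$.

Its variance is $\sigma_k^2-1/2$. The second scale is at most $K$, because $\sigma_k^2\le2K^2$. Since $\lambda_k$ and $\nu_k$ have the same mass and mean, we may define
$$Q_k(x)=\int(y-x)_+\,(\lambda_k-\nu_k)(dy)=\int(x-y)_+\,(\lambda_k-\nu_k)(dy).$$
The tail bounds give $|Q_k(x)|\lesssim e^{-|x|/K}\lesssim\lambda_k(x)$. For $\psi$ with a bounded second derivative, Taylor's formula gives
$$\int\psi\,d(\lambda_k-\nu_k)=\int\psi''(x)Q_k(x)\,dx.\tag{11}$$
In particular, $\int Q_k=-1/4$.

For $0\le q\le1/2$, take Bernoulli variables $\chi_k$ of mean $2q$, variables $\varepsilon'_k\sim\lambda_k$, and a standard Gaussian vector $G$. All of these are independent of each other and of $\varepsilon$. Set
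$$\xi_k=(1-\chi_k)\varepsilon_k+\chi_k\varepsilon'_k,\qquad Z_q=\xi+\sqrt q\,G.$$
The $k$th coordinate of $Z_q$ has variance $\sigma_k^2$. Hence $Z_q\in\mathcal Z(K')$ for a suitable $K'$ depending only on $K$. We have $Z_0=\varepsilon$, and the law of $Z_{1/2}$ depends on the $\nu_k$ only through their variances.

**Step 2: the derivative.** Put $f_q(x)=Ef(x+\sqrt qG)$. For $q>0$,
$$\partial_qf_q=\tfrac12\sum_k\partial_k^2f_q,\qquad\partial_k^2f_q(x)=q^{-1/2}E[G_k\,\partial_kf(x+\sqrt qG)].$$
The law of $\xi_k$ has derivative $2(\lambda_k-\nu_k)$ in $q$. Moreover, $P(\chi_k=1,\xi_k\in dx)=2q\lambda_k(x)\,dx$. So (11) yields
$$\frac d{dq}Ef(Z_q)=\sum_kE\big[(\tfrac12+V_k)\,\partial_k^2f_q(\xi)\big],\qquad V_k=\frac{\chi_kQ_k(\xi_k)}{q\lambda_k(\xi_k)}.$$
The $V_k$ are independent, with $EV_k=-1/2$, $|V_k|\lesssim1/q$ and $E|V_k|\lesssim1$. With $D=\operatorname{diag}(V-EV)$, we thus have
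$$\frac d{dq}Ef(Z_q)=q^{-1/2}E\langle DG,\nabla f(Z_q)\rangle.$$

Apply Proposition 1 conditionally on $(\xi,\chi)$. Since $\eta\le K\|X^TDX\|_{(6m)}$, Lemma 2 controls the first term of (7) for $q\ge q_0$. For the second term, $\|D\|\lesssim1/q_0\le n$. By (6) and the Cauchy–Schwarz inequality, its expectation is at most a constant times $pn^{3/2}(np)^{-2}\le n^{-1/2}$. Hence
$$\Big|\frac d{dq}Ef(Z_q)\Big|\lesssim\frac{BmL^{5/2}}{q\sqrt n},\qquad q_0\le q\le\tfrac12.$$
The integral of this bound is at most a constant times $BmL^{7/2}/\sqrt n$.

**Step 3: the initial segment.** Suppose that $|A(z)|\le m$ and $|A(z')|\le m$. The set $S=A(z)\cup A(z')$ is sufficient at both points, so
$$|f(z)-f(z')|\le\|P_S(z-z')\|\le\sqrt{2mK}\,\|X^T(z-z')\|_\infty.$$
The coordinates of $Z_{q_0}-\varepsilon$ are independent and centered. For integers $l\ge2$, their absolute moments of order $l$ are at most $C^l\,l!\,q_0$. Bernstein's maximal inequality gives
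$$E\|X^T(Z_{q_0}-\varepsilon)\|_\infty\lesssim\sqrt{q_0L}+BL/\sqrt n.$$
Together with (6), this shows that $|Ef(Z_{q_0})-Ef(\varepsilon)|\lesssim BmL^{5/2}/\sqrt n$.

We have compared $\varepsilon$ with $Z_{1/2}$. The same argument compares $g$ with the same law, which completes the proof. ∎

**Proof of Lemma 1.** Note that $K^{-2}\le\sigma^2\le2K^3$ and $\mathbf t_0\lesssim\sqrt L$.

(a) We first show that $E\Psi(Z)^2\lesssim s$. If $p<3s$, this follows from $\tau\ge-2$. Otherwise, put $\ell=\mathbf t_0/\sigma^2$, so that $1\lesssim\ell\lesssim\sqrt L$. For $c$ small enough, expansion of the moment generating functions gives
$$\log Ee^{\pm\ell X_j^TZ}\le\frac{\ell^2\sigma^2}2+\frac{C\ell^3B}{\sqrt n}\le\frac{\mathbf t_0^2}{2\sigma^2}+C.$$
Since $x_+^2\le\ell^{-2}e^{\ell x}$, we obtain
$$E(|X_j^TZ|-\tau)_+^2\lesssim\exp\Big(-\frac{\mathbf t_0^2}{2\sigma^2}+2\ell\delta\Big)\lesssim\frac sp.$$
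Summing over $j$ proves the claim.

For a large enough $C$, the event $\{\max_k|Z_k|\le CL\}$ has probability at least $1-(np)^{-4}/2$. Conditionally on it, the coordinates remain independent and the median of $\Psi(Z)$ is $\lesssim\sqrt s$. The function $\Psi$ is convex and $\sqrt K$-Lipschitz. Applying (T) with $x$ a large multiple of $\sqrt L$ proves (a).

(b) Write $w=X^Tz$. Suppose first that some solution $b$ at a weight $\mathbf t\ge\mathbf t_0$ is $m$-sparse, and put $d=b-b^0$. The optimality condition reads $w-X^TXd=\mathbf t\varsigma$, with $\varsigma\in\partial\|b\|_1$. Outside the support of $b^0$, we have $\varsigma_jd_j=|d_j|$. Hence
$$K^{-1}\|d\|^2\le\|Xd\|^2=\langle w-\mathbf t\varsigma,d\rangle\le(\Psi(z)+2\mathbf t\sqrt s)\|d\|.\tag{12}$$
Since $\mathbf t-\tau\ge2\delta$, each $j\in N_{\mathbf t}$ satisfies
$$\tfrac12(\mathbf t-\tau)\le(|w_j|-\tau)_++|X_j^TXd|.\tag{13}$$
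Take the Euclidean norm over a set $S\subset N_{\mathbf t}$ with $|S|\le3m$. Using (12), $1/(\mathbf t-\tau)\le\sqrt L$ and $\mathbf t/(\mathbf t-\tau)\lesssim L$, we get
$$\sqrt{|S|}\le\frac{2(\Psi(z)+K\|d\|)}{\mathbf t-\tau}\le\sqrt{m_1},\qquad m_1=C_2sL^4,\tag{14}$$
where $C_2$ depends only on $K$. Choose $C_0$ so that $s\le m$ and $m_1\le m$. Then (14) forces $|N_{\mathbf t}|\le m_1$.

Consider the set of $\mathbf t\ge\mathbf t_0$ for which $|N_{\mathbf t}|\le m_1$.

- It contains all large $\mathbf t$.
- It is relatively open, by continuity of the residual.
- It is closed. Along a convergent sequence in the set, the solutions are $m$-sparse and bounded by (12). A limit point is an $m$-sparse solution, to which the preceding argument applies.

This set is therefore all of $[\mathbf t_0,\infty)$. Every solution is supported in $N_{\mathbf t}$, and the corresponding columns are linearly independent. So the solution is unique, and (12) gives the norm bound.

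It remains to bound the union. Monotonicity of the subdifferential gives
$$\|X(b_{\mathbf t}-b_{\mathbf t'})\|^2\le|\mathbf t-\mathbf t'|\,\|b_{\mathbf t}-b_{\mathbf t'}\|_1.$$
Thus $a_{\mathbf t}=X(b_{\mathbf t}-b^0)$ is Lipschitz in $\mathbf t$, with constant $\sqrt{2Km_1}$. Let $I=[\mathbf t',\,2\mathbf t'-\tau]$, where $\mathbf t'\ge\mathbf t_0$. By (13), every $j\in\bigcup_{\mathbf t\in I}N_{\mathbf t}$ satisfies
$$\tfrac12(\mathbf t'-\tau)\le(|w_j|-\tau)_++|X_j^Ta_{\mathbf t'}|+\int_I|X_j^T\dot a_{\mathbf t}|\,d\mathbf t.$$
Take the Euclidean norm over any set $S$ of at most $3m$ such indices. The interval $I$ has length $\mathbf t'-\tau$, so Minkowski's inequality and (14) give $|S|\lesssim m_1$. For large $C_0$, this bounds the whole union over $I$. Finally, $[\mathbf t_0,n]$ is covered by $O(L)$ such intervals. The full union has $\lesssim sL^5$ elements, which is at most $m$ for large $C_0$. ∎

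In the remaining proofs we assume $B^2mL^4\le cn$, since otherwise the stated bounds are trivial.

**Proof of Theorem 1.** Take $\Theta=[\mathbf t_0,n]\times\{Xb^0\}$. Lemma 1 gives (6). Use the coupling of Theorem 3 and put $W=X^Tg$. Outside an event of probability at most $2(np)^{-4}$, both coefficient paths are unique and $m$-sparse. They then satisfy
$$\|b_{\mathbf t}(\varepsilon)-b_{\mathbf t}(g)\|\le\sqrt K\,\|Xb_{\mathbf t}(\varepsilon)-Xb_{\mathbf t}(g)\|.$$
Since $mL^{7/2}\lesssim sL^9$, (2) follows. ∎

**Proof of Theorem 2.** Put $\omega=B^{1/2}L^{3/2}n^{-1/4}$. We may assume $K\omega\le\delta$, since otherwise the bound is trivial. Take
$$\Theta=\{\mathbf t\}\times\{Xb^0,\ Xb^0\pm\omega X_1,\dots,Xb^0\pm\omega X_p\}.$$
These shifts change each residual correlation by at most $K\omega$. So all the corresponding solutions are supported in $N_{\mathbf t}(z)$, and Lemma 1 gives (6).

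By Theorem 3 and Markov's inequality, there is a coupling with the following property. Outside an event of probability
$$\lesssim\frac{BmL^{7/2}}{\omega\sqrt n}=\omega m\sqrt L,$$
all these solutions are unique, and those for $\varepsilon$ and $g$ differ by less than $\omega$. Call the complement of this event the good event.

Let $J_j^\varsigma$ be the set of $z$ for which some solution at $(\mathbf t,Xb^0)$ has $\varsigma b_j>0$. For such a solution, $b+\varsigma\omega e_j$ is a solution at $z+\varsigma\omega X_j$, because the residual and the signs are unchanged. In particular, $J_j^\varsigma$ is stable under adding $\varsigma\omega X_j$.

On the good event, a disagreement of signs takes one of two forms.

- If $\varsigma b_j(\varepsilon)>0\ge\varsigma b_j(g)$, then $\varsigma b_j(\varepsilon+\varsigma\omega X_j)>\omega$. Hence $g+\varsigma\omega X_j\in J_j^\varsigma$, while $g\notin J_j^\varsigma$.
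- If $\varsigma b_j(g)>0\ge\varsigma b_j(\varepsilon)$, then $\varsigma b_j(g)<\omega$. Hence $g-\varsigma\omega X_j\notin J_j^\varsigma$, while $g\in J_j^\varsigma$.

The probability of a disagreement on the good event is thus at most
$$\sum_{j,\varsigma}\big[P(g+\varsigma\omega X_j\in J_j^\varsigma)-P(g-\varsigma\omega X_j\in J_j^\varsigma)\big].\tag{15}$$
Let $R$ be the density of the law of $g\pm\omega X_j$ relative to that of $g$. Since $\omega\sqrt L\le1$, we have $|R(g)-1|\lesssim\omega\sqrt L$ outside an event of probability $p^{-2}$. Also, $E(R(g)-1)^2\lesssim\omega^2$. Each term of (15) is therefore at most a constant times
$$\omega\sqrt L\,\{P(g\in J_j^\varsigma)+1/p\}.$$
By Lemma 1, $\sum_{j,\varsigma}P(g\in J_j^\varsigma)\le m+2$. The total probability of disagreement is $\lesssim\omega m\sqrt L\lesssim B^{1/2}sL^7n^{-1/4}$. ∎

**Proof of Theorem 4.** Put $\widetilde X=\operatorname{diag}(\sqrt{h_k})X$ and $\widetilde\varepsilon_k=\varepsilon_k/\sqrt{h_k}$. This linear model satisfies Assumptions 1 and 2, with $K^2$ and $\sqrt KB$ in place of $K$ and $B$. Its Gram matrix is $\Gamma_n$ and its score covariance is $\Sigma_n$. In this proof, $b_{\mathbf t}$, $N_{\mathbf t}$ and $\Psi$ refer to this model. By Theorem 1, it suffices to compare $\sqrt n\widehat\beta_n(\mathbf t)$ with $b_{\mathbf t}(\widetilde\varepsilon)$.

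Define the remainder
$$R(d)_k=h_k^{-1/2}\big\{\rho_k'(\mathbf x_k^T\beta+(Xd)_k)+\varepsilon_k-h_k(Xd)_k\big\}.$$
Comparing optimality conditions shows that $b/\sqrt n$ minimizes (10) if and only if $b$ is a lasso solution for the noise $\widetilde\varepsilon-R(b-b^0)$.

Let $\eta_H=\|X^T\operatorname{diag}(H_k-h_k)X\|_{(6m)}$. For $3m$-sparse $d$, Taylor's formula, Hölder's inequality and Assumption 3 give
$$\|\widetilde X^TR(d)\|_*\le\eta_H\|d\|+KB\|d\|^2/\sqrt n.\tag{16}$$
Let $\varrho=C\sqrt sL^4\ge1$ dominate the norm bound of Lemma 1(b) for $\mathbf t\le L^4$, and set
$$\Delta=\eta_H\varrho+KB\varrho^2/\sqrt n.$$
Lemma 2 with $q=1$ gives $E\Delta\lesssim BsL^9/\sqrt n$. We work on the event where $\Psi(\widetilde\varepsilon)\le C_1\sqrt{sL^3}$ and $\Delta\le1/(2K^2)$. Its complement has probability $\lesssim BsL^9/\sqrt n$.

Fix $\mathbf t\in[\mathbf t_0,L^4]$ and consider the compact convex set
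$$\mathcal K=\Big\{e\in\mathbb R^n:\ \|\widetilde X^Te\|_*\le\Delta,\ \ \|e\|\le\max_{\|d\|\le\varrho}\|R(d)\|\Big\}.$$
For $e\in\mathcal K$, we have $\Psi(\widetilde\varepsilon-e)\le\Psi(\widetilde\varepsilon)+1$. By Lemma 1(b), the solution $b_{\mathbf t}(\widetilde\varepsilon-e)$ is unique, $m$-sparse and within $\varrho$ of $b^0$. It is continuous in $e$, by the sparse eigenvalue bound and the Lipschitz property of the fit.

By (16), the map $e\mapsto R(b_{\mathbf t}(\widetilde\varepsilon-e)-b^0)$ sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point $e$. With $b=b_{\mathbf t}(\widetilde\varepsilon-e)$, the vector $b/\sqrt n$ minimizes (10). Let $\widetilde P$ be the projection onto the span of the columns of $\widetilde X$ used by $b$ or by $b_{\mathbf t}(\widetilde\varepsilon)$. There are at most $2m$ of these, so
$$\|b-b_{\mathbf t}(\widetilde\varepsilon)\|\lesssim\|\widetilde Pe\|\lesssim\|\widetilde X^Te\|_*\le\Delta.$$

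It remains to check that this minimizer is unique. Outside $N=N_{\mathbf t}(\widetilde\varepsilon-e)$, the optimality inequalities at $b$ are strict. All nearby minimizers are therefore supported in $N$. On these coordinates, the Hessian of $\sum_k\rho_k((Xb)_k)$ at $b$ has smallest eigenvalue at least
$$K^{-2}-\eta_H-KB\varrho/\sqrt n\ge K^{-2}-\Delta>0.$$
The minimizer is thus isolated, and by convexity it is unique.

The bound $\Delta$ does not depend on $\mathbf t$. Taking the supremum and then the expectation completes the proof. ∎
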